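\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\db}{\overline{\delta}}

\begin{document}
\title{A Short Proof of the Local Robust Stability Test\\ for DC Microgrids with Constant Power Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Liu, Zhang, and Rizzoni on DC microgrids with uncertain constant power loads. The load powers are nonnegative and bounded, and the steady state load voltages have positive lower bounds. The theorem says that every equilibrium within these bounds is locally exponentially stable if certain linear matrix inequalities, formed at the largest powers and lowest voltages, are feasible. The proof has two steps: add the inequalities, and differentiate a quadratic form along the exact nonlinear dynamics. It needs no linearization theorem, vertex reduction, or eigenvalue estimate. The companion stability results of the same authors follow in a few lines each. Under the hypothesis of the theorem, the calculation also gives an explicit rate at which two solutions with the same load profile approach each other while their load voltages respect the lower bounds.
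\end{abstract}

\section{Introduction}
Many loads in a DC microgrid are fed through fast converters and behave as constant power loads (CPLs). Such a load draws more current when its voltage falls, which can destabilize the network~\cite{emadi}. Since the operating point moves with the demand, a useful certificate must cover a whole family of equilibria.

Several approaches to CPL stability are available. In~\cite{barabanov}, equilibria are studied by linearization. In~\cite{herrera}, stability regions are estimated by semidefinite programming. In~\cite{LZR}, Liu, Zhang, and Rizzoni certify all equilibria within given power and voltage bounds at once. Their main result, Proposition~1 of~\cite{LZR}, uses one Lyapunov inequality and one further linear matrix inequality (LMI) for each load. In~\cite{opf}, their framework is applied to optimal power flow. In~\cite{pwh} and~\cite{roa}, the deviation from an equilibrium is written exactly as a linear system with state dependent coefficients, and regions of attraction are obtained under other hypotheses. For general LMIs with interval data, the classical tractable condition is the matrix cube relaxation of Ben-Tal and Nemirovski~\cite{BN}.

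The only proof of this proposition that we know in the literature is the original one, which has three stages. First, Lyapunov's indirect method replaces the microgrid by a polytope of Jacobians. Second, a common Lyapunov function lemma replaces the polytope by its $2^n$ vertices, where $n$ is the number of loads. Third, the proof of another lemma reduces each vertex to an eigenvalue bound, which is obtained from Rayleigh quotients and Weyl's inequality.

In this paper, we prove the same statement without these stages. The constraints are added as they stand, and their sum controls the derivative of a quadratic form along the nonlinear system. Both ingredients have precedents. Sharing one margin among the loads is the idea behind the test in~\cite{LZR}, and summing termwise matrix bounds is the elementary part of~\cite{BN}. The exact deviation equation appears in~\cite[Lemma~1]{pwh} and~\cite[eq.~(4)]{roa}. The contribution is the resulting short proof; the test and its conservativeness are unchanged.

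Section~\ref{sec:model} recalls the model. Section~\ref{sec:rob} contains the statements, the proof, and a comparison with earlier arguments. Section~\ref{sec:case} gives an example that can be checked by hand, and Section~\ref{sec:conclusion} concludes.

\section{General DC Microgrid Modelling}\label{sec:model}
We use the $n$-bus model of~\cite{LZR}.

\subsection{Dynamic Model for Bus $k$}
Bus $k$ carries a droop controlled source with current $i_{sk}$ and a link capacitor with voltage $v_{bk}$. It also carries a CPL of power $p_k$, behind a filter with current $i_{lk}$ and output voltage $v_{lk}$. Kirchhoff's laws give
\begin{align*}
L_{sk}\frac{di_{sk}}{dt}&=v_k^{\text{ref}}-(r_{sk}+d_k)i_{sk}-v_{bk},\\
L_{lk}\frac{di_{lk}}{dt}&=v_{bk}-r_{lk}i_{lk}-v_{lk},\\
C_{bk}\frac{dv_{bk}}{dt}&=i_{sk}-i_{lk}-\sum_{j\in\mathcal{N}_k}\frac{v_{bk}-v_{bj}}{r_{kj}},\\
C_{lk}\frac{dv_{lk}}{dt}&=i_{lk}-\frac{p_k}{v_{lk}}.
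\end{align*}
The letters $L$, $C$, and $r$ denote positive inductances, capacitances, and resistances. The constants $d_k$ and $v_k^{\text{ref}}$ are the droop gain and reference, and $\mathcal{N}_k$ lists the neighbors of bus $k$.

\subsection{$n$-bus DC Microgrid}
Stack the states as $x=[i_s^T,i_l^T,v_b^T,v_l^T]^T\in\mathbb{R}^{4n}$, so that $v_{lk}=x_{3n+k}$. Let $e_j$ be the $j^{\text{th}}$ coordinate vector and $D_j=e_je_j^T$. On the open set where all $v_{lk}>0$, the model is the smooth system
\begin{equation}
\dot{x}=Ax+b-\sum_{k=1}^n\frac{p_k}{C_{lk}v_{lk}}\,e_{3n+k},\label{eq:sys}
\end{equation}
with a constant matrix $A$ and a constant vector $b$. The proofs use no other property of $A$ or $b$.

\section{Robust Stability Framework}\label{sec:rob}
\subsection{Robust Stability under Uncertain CPLs}
The powers and the steady state load voltages range over
\begin{equation*}
\mathcal{P}=\prod_{k=1}^n[\underline{p}_k,\overline{p}_k],\qquad
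\mathcal{V}_l^e=\prod_{k=1}^n[\underline{v}_k,\overline{v}_k],
\end{equation*}
where $\underline{p}_k\geq0$ and $\underline{v}_k>0$. Set
\begin{equation*}
\underline{\delta}_k=\frac{\underline{p}_k}{C_{lk}\overline{v}_k^2},\qquad
\db_k=\frac{\overline{p}_k}{C_{lk}\underline{v}_k^2}.
\end{equation*}
The condition $\underline{v}_k>0$ is implicit in~\cite{LZR}, since $\db_k$ is otherwise undefined.

An equilibrium $x_e$ is locally exponentially stable if there are $K,c>0$ such that all solutions starting close enough to $x_e$ exist for $t\geq0$ and satisfy $\|x(t)-x_e\|\leq Ke^{-ct}\|x(0)-x_e\|$.

\begin{definition}[\cite{LZR}]
System~\eqref{eq:sys} is \emph{locally robustly stable} if, for every constant $p\in\mathcal{P}$, every equilibrium $x_e$ whose load voltage vector $v_l^e$ lies in $\mathcal{V}_l^e$ is locally exponentially stable.
\end{definition}

\subsection{Robust Stability Analysis}
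Vectors are compared entrywise, and $\prec$, $\preceq$ denote the definite and semidefinite orders on symmetric matrices. For $P=P^T$ and $\delta\in\mathbb{R}^n$, write
\begin{align*}
G_k&=PD_{3n+k}+D_{3n+k}P,\\
M(\delta)&=PA+A^TP+\sum_{k=1}^n\delta_kG_k.
\end{align*}
Thus $M(\db)=P\overline{A}_z+\overline{A}_z^TP$, where $\overline{A}_z=A+\sum_k\db_kD_{3n+k}$ is the matrix of the \emph{critical case} in~\cite{LZR}.

We state the three tests of~\cite{LZR} with their original numbers. Only feasibility matters, so the cost functions are omitted.

\begin{lem}\label{lem:vertex}
If some $P\succ0$ satisfies $M(\delta)\prec0$ at every vertex of the box $\underline{\delta}\leq\delta\leq\db$, then system~\eqref{eq:sys} is locally robustly stable.
\end{lem}

\begin{lem}\label{lem:norm}
If $0\prec P\preceq\tau I$, $M(\db)\preceq-\gamma I$, and $2\tau\max_k\db_k<\gamma$ for some $P$, $\tau$, and $\gamma$, then system~\eqref{eq:sys} is locally robustly stable.
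\end{lem}

Neither lemma is used for the main result, which comes next. Their proofs are given in the Appendix.

\begin{prop}\label{prop:main}
Suppose that a matrix $P\succ0$ and positive numbers $\gamma_0,\dots,\gamma_n$, $\eta_1,\dots,\eta_n$ satisfy
\begin{align}
&M(\db)\preceq-\gamma_0I,\qquad \sum_{k=1}^n\eta_k=\gamma_0,\label{eq:crit}\\
&\db_kG_k\succeq(\gamma_k-\eta_k)I,\qquad k=1,\dots,n.\label{eq:load}
\end{align}
Then system~\eqref{eq:sys} is locally robustly stable.
\end{prop}

\begin{proof}
\emph{Step 1: add the constraints.} The matrix $\eta_kI+sG_k$ is positive definite at $s=0$ and, by~\eqref{eq:load}, at $s=\db_k$. Being affine in $s$, it is positive definite in between. So for $0\leq\delta\leq\db$, \eqref{eq:crit} gives
\begin{equation}
-M(\delta)\succeq\sum_{k=1}^n\left[\eta_kI+(\db_k-\delta_k)G_k\right]\succ0.\label{eq:sum}
\end{equation}

\emph{Step 2: differentiate.} Take $p\in\mathcal{P}$ and an equilibrium $x_e$ with $v_l^e\in\mathcal{V}_l^e$. Put $z=x-x_e$ and $U=z^TPz$. Subtract the equilibrium equation from~\eqref{eq:sys}. Since $1/v_{lk}^e-1/v_{lk}=z_{3n+k}/(v_{lk}v_{lk}^e)$, we get exactly
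\begin{equation}
\dot{z}=\Big(A+\sum_{k=1}^n\sigma_k(x)D_{3n+k}\Big)z,\quad
\sigma_k(x)=\frac{p_k}{C_{lk}v_{lk}v_{lk}^e},\label{eq:exact}
\end{equation}
and so $\dot{U}=z^TM(\sigma(x))z$.

As $0\leq\sigma(x_e)\leq\db$, \eqref{eq:sum} gives $M(\sigma(x_e))\prec-2cP$ for some $c>0$. By continuity, this inequality and the positivity of the load voltages persist on an ellipsoid $\{U\leq\rho\}$ with $\rho>0$. There $\dot{U}\leq-2cU$. A solution starting in this compact set therefore stays in it, exists for all $t\geq0$, and obeys $U(t)\leq e^{-2ct}U(0)$. Since $\sqrt{U}$ is a norm of $z$, the equilibrium is locally exponentially stable.
\end{proof}

\subsection{Discussions of the Proof}
\subsubsection{Critical Case Interpretation}
Step~2 needs only $P\succ0$ and $M(\sigma(x_e))\prec0$. The remaining result of~\cite{LZR}, which is proved there by a case distinction, is therefore immediate.

\begin{cor}
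Assume the hypothesis of Lemma~\ref{lem:norm} or of Proposition~\ref{prop:main}. Replace $\mathcal{P}$ and $\mathcal{V}_l^e$ by other boxes of nonnegative powers and positive voltages, and let $\hat{\delta}$ be the new value of $\db$. If $\hat{\delta}\leq\db$, then system~\eqref{eq:sys} is locally robustly stable for the new boxes.
\end{cor}

\begin{proof}
Every equilibrium allowed by the new boxes has $0\leq\sigma(x_e)\leq\db$. Hence $M(\sigma(x_e))\prec0$ by~\eqref{eq:sum} or by~\eqref{eq:norm} in the Appendix, and Step~2 applies.
\end{proof}

Because~\eqref{eq:exact} is exact, it also compares solutions that are far apart.

\begin{cor}\label{cor:rate}
Assume the hypothesis of Proposition~\ref{prop:main}, and let $\mu=\sum_{k=1}^n\min(\eta_k,\gamma_k)$. Let $x$ and $y$ solve~\eqref{eq:sys} on $[0,T]$ with the same continuous profile $p(t)\in\mathcal{P}$. Suppose that $x_{3n+k},y_{3n+k}\geq\underline{v}_k$ on $[0,T]$ for all $k$. Then $U=(x-y)^TP(x-y)$ satisfies
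\begin{equation*}
U(t)\leq e^{-\mu t/\|P\|}U(0),\qquad 0\leq t\leq T,
\end{equation*}
where $\|P\|$ is the spectral norm. In particular, each constant $p\in\mathcal{P}$ has at most one equilibrium with $v_l^e\in\mathcal{V}_l^e$.
\end{cor}

\begin{proof}
The bound $\eta_kI+sG_k\succeq\min(\eta_k,\gamma_k)I$ holds at both ends of $[0,\db_k]$, hence throughout. So~\eqref{eq:sum} gives $M(\delta)\preceq-\mu I$ for $0\leq\delta\leq\db$. The difference $z=x-y$ obeys~\eqref{eq:exact} with $\sigma_k=p_k/(C_{lk}x_{3n+k}y_{3n+k})\in[0,\db_k]$. Thus $\dot{U}\leq-\mu\|z\|^2\leq-\mu U/\|P\|$. For two equilibria $U$ is constant, and must then be zero.
\end{proof}

This is a convergence estimate of Demidovich type~\cite{pavlov}. It does not assert that an equilibrium exists; see~\cite{jeeninga} for that question.

\subsubsection{Comparison with Earlier Arguments}
Inequality~\eqref{eq:sum} replaces the vertex lemma, the $2^n$ auxiliary matrices, and the eigenvalue estimates of~\cite{LZR}. It involves no division by $\db_k$, so buses with $\overline{p}_k=0$ need no separate treatment. Equation~\eqref{eq:exact} replaces the linearization theorem and leaves no remainder to estimate.

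One could also derive the proposition from the matrix cube condition~\cite{BN}. In strict form, it says that symmetric matrices with $X_k\succeq\pm B_k$ and $\sum_kX_k\prec B_0$ satisfy $B_0+\sum_ku_kB_k\succ0$ whenever all $|u_k|\leq1$. To apply it, one centers the box by taking $B_0=-M(\db/2)$ and $B_k=\db_kG_k/2$. One then shows that $\eta_k\geq\gamma_k$, introduces $X_k=B_k+(\eta_k-\gamma_k)I$, and verifies the conditions on $X_k$. All of this reaches only the conclusion of Step~1. Expanding at the corner $\db$ makes the centering and the two-sided bounds unnecessary.

Step~2 is closest to~\cite[Corollary~1]{pwh}, which applies the same continuity argument to the shifted physical energy. That result needs shunt damping that outweighs each CPL, and the present model has no shunt resistors. In~\cite{roa}, a general $P$ is obtained from a different LMI, and $\sigma(x)$ is required to stay in the certified box on a whole ellipsoid. At a loaded equilibrium in the critical case, $\sigma(x)$ leaves the box $0\leq\delta\leq\db$ in every neighborhood. The strict inequality in~\eqref{eq:sum} is what covers such equilibria.

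\subsubsection{Application to Distributed Control}
The proofs do not use the state dimension, the topology, or the form of the droop law. They apply unchanged when linear time-invariant controller or line states are appended to~\eqref{eq:sys}, provided that the LMIs hold for the enlarged matrix $A$.

\section{Case Study}\label{sec:case}
Take one bus in normalized units. Let all inductances and capacitances equal $1$, with $r_{s1}+d_1=r_{l1}=1$ and $v_1^{\text{ref}}=7/5$. Let $\mathcal{P}=[0,1/5]$ and $\mathcal{V}_l^e=[1,7/5]$, so that $\db_1=1/5$. The system matrix and a certificate are
\begin{equation*}
\setlength{\arraycolsep}{3pt}
A=\begin{bmatrix}-1&0&-1&0\\0&-1&1&-1\\1&-1&0&0\\0&1&0&0\end{bmatrix},\quad
P=\begin{bmatrix}2&0&1&1\\0&2&0&1\\1&0&3&1\\1&1&1&4\end{bmatrix}.
\end{equation*}
Here $P\succ0$, because
\begin{align*}
z^TPz={}&(z_1+z_3)^2+(z_1+z_4)^2+(z_2+z_4)^2\\
&+(z_3+z_4)^2+z_2^2+z_3^2+z_4^2.
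\end{align*}
Multiplication gives $PA+A^TP=-2I$. The eigenvalues of $G_1$ are $0$, $0$, and $4\pm\sqrt{19}$, so $-\frac12I\preceq G_1\preceq9I$. Hence~\eqref{eq:crit} and~\eqref{eq:load} hold with $\gamma_0=\eta_1=1/5$ and $\gamma_1=1/10$.

The equilibria within the bounds have
\begin{equation*}
v_{l1}^e=\tfrac{7}{10}+\sqrt{\tfrac{49}{100}-2p_1},\qquad 0\leq p_1\leq\tfrac15,
\end{equation*}
and all are locally exponentially stable by Proposition~\ref{prop:main}. The critical case is attained at $p_1=1/5$, $v_{l1}^e=1$. There $\sigma_1(x)=1/(5v_{l1})$ exceeds $\db_1$ as soon as $v_{l1}<1$. Even so, $M(\sigma(x))\preceq(-2+9/(5v_{l1}))I\prec0$ for all $v_{l1}>9/10$, which illustrates the continuity argument in Step~2.

\section{Conclusion}\label{sec:conclusion}
The local robust stability test of Liu, Zhang, and Rizzoni follows, under its original hypotheses, from the sum of its constraints and the identity $1/u-1/v=(v-u)/(uv)$. The second step of the proof serves all three of their tests. For the main test, the calculation also shows that each load vector has at most one equilibrium within the voltage bounds.

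\appendix[Proofs of Lemmas 1 and 2]
Every equilibrium under consideration has $0\leq\underline{\delta}\leq\sigma(x_e)\leq\db$. By Step~2 of the proof of Proposition~\ref{prop:main}, it suffices to show that $M(\delta)\prec0$ for $\underline{\delta}\leq\delta\leq\db$.

\begin{proof}[Proof of Lemma~\ref{lem:vertex}]
For fixed $z\neq0$, the function $z^TM(\delta)z$ is affine in $\delta$. Its maximum over the box is attained at a vertex, where it is negative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We apply the norm bound of~\cite[Appendix~A]{LZR} directly to any $0\leq\delta\leq\db$. The diagonal matrix $\Delta=\sum_k(\db_k-\delta_k)D_{3n+k}$ has norm at most $\max_k\db_k$, and $\|P\|\leq\tau$. Therefore
\begin{equation}
M(\delta)=M(\db)-P\Delta-\Delta P\preceq\big(2\tau\max_k\db_k-\gamma\big)I\prec0,\label{eq:norm}
\end{equation}
as required.
\end{proof}

\end{document}
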